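# Asymptotically optimal upper deviation inequalities for a supercritical branching process in a random environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{Z_n,n\ge0\}$ be a supercritical branching process in an i.i.d. random environment, and suppose that the logarithm $X$ of the offspring mean has finite positive variance. We study the largest upper tail that $\ln(Z_{n+n_0}/Z_{n_0})$ can have when only the law of $X$ is prescribed. If $\mathbb Ee^X<\infty$, we show that Markov's bound can be multiplied by $C/\sqrt n$, where $C$ depends only on the law of $X$. If $X$ is nonlattice and $\mathbb E[X^2e^X]<\infty$, we determine the largest tail up to a factor $1+o(1)$, uniformly over all levels. It is equivalent to the tail of the associated random walk up to an explicit threshold, and to Markov's bound times an explicit multiple of $n^{-1/2}$ beyond it. Under the same assumptions, this gives asymptotically optimal upper prediction bounds for $Z_{n+n_0}$.

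*Keywords:* Branching processes; Random environment; Deviation inequalities; Extremal problems

*MSC:* primary 60J80, 60K37; secondary 60E15, 60F10

## 1. Introduction

In a branching process in a random environment (BPRE), a model due to Smith and Wilkinson [15], the offspring law is drawn afresh in each generation. Let $\xi=(\xi_0,\xi_1,\dots)$ be an i.i.d. sequence of random probability laws $\xi_n=\{p_n(i):i\in\mathbb N\}$ on $\mathbb N=\{0,1,\dots\}$, and let $\tau$ be the distribution of $\xi_0$. Set
$$Z_0=1,\qquad Z_{n+1}=\sum_{i=1}^{Z_n}N_{n,i},$$
where, given $\xi$, the $N_{n,i}$ are independent and $N_{n,i}$ has law $\xi_n$. We write $\mathbb E_\xi$ for the quenched expectation, and $\mathbb P,\mathbb E$ for the annealed law and expectation. Put
$$m_n=\sum_i ip_n(i),\qquad \Pi_n=\prod_{i=0}^{n-1}m_i,\qquad X_i=\ln m_{i-1},\qquad S_n=\sum_{i=1}^nX_i .$$
Let $\nu$, $\mu$ and $\sigma^2$ be the law, mean and variance of $X=X_1$. Throughout the paper,
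$$\mu>0\qquad\text{and}\qquad 0<\sigma^2<\infty. \tag{1.1}$$
Individuals may have no children.

Much is known about the upper deviations of $Z_n$. Exponential rates were studied by Bansaye and Berestycki [1] and Böinghoff and Kersting [4], and for heavy offspring tails by Bansaye and Böinghoff [2]. Cramér expansions are due to Grama, Liu and Miqueu [9] and Fan, Hu and Liu [7], and Edgeworth expansions to Buraczewski and Damek [5]. For precise large deviations, see Kozlov [12], Buraczewski and Dyszewski [6] and González et al. [8]. Ye [19] gave a Hoeffding type bound. These results concern a fixed $\tau$, under conditions on the offspring laws that go beyond their means.

The inequalities of Xu [18] are different in this respect. Assuming $p_0(0)=0$ a.s., Xu bounds the upper tail of $\ln(Z_{n+n_0}/Z_{n_0})$, for all $n$ and $n_0$, in terms of $\nu$ alone. We ask: *what is the best inequality of this kind?* That is, we fix $\nu$ and study
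$$Q_n(y)=\sup_{\tau:\ \ln m_0\sim\nu}\ \sup_{n_0\ge0}\ \mathbb P\Big(\ln\frac{Z_{n+n_0}}{Z_{n_0}}\ge y\ \Big|\ Z_{n_0}>0\Big).$$
Nearly extremal laws $\tau$ may vary with $n$ and $y$, so limit theorems for a fixed process do not determine $Q_n$. To our knowledge this problem has not been considered before.

The proofs in [18] treat the branching noise by Markov's inequality. Applied conditionally on the environment, that inequality gives
$$Q_n(y)\le\mathbb E\min(1,e^{S_n-y}). \tag{1.2}$$
We show that (1.2) can be too large by a factor of order $\sqrt n$, and we find the exact asymptotics of $Q_n$ when $X$ is nonlattice and $\mathbb E[X^2e^X]<\infty$. The gain comes from the identical distribution of the environments. In the size-biased process, a family that changes the population appreciably at time $k$ is, with few exceptions, a near record in an i.i.d. sequence. This has probability $O(1/k)$ whatever the offspring laws are.

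Section 2 states the results, Section 3 applies them to confidence intervals, and Section 4 contains the proofs.

## 2. Main results

Whenever these quantities are finite, denote
$$\lambda_\theta=\mathbb Ee^{\theta X},\qquad \mu_\theta=\frac{\mathbb E[Xe^{\theta X}]}{\lambda_\theta},\qquad \sigma_\theta^2=\frac{\mathbb E[(X-\mu_\theta)^2e^{\theta X}]}{\lambda_\theta}.$$
For $\alpha\in[0,1]$ we use the following condition.

**(A$_\alpha$)** $\mathbb E[X^2e^{\alpha X}]<\infty$, and $X$ is nonlattice, that is, $|\mathbb Ee^{isX}|<1$ for all $s\neq0$.

Under (A$_\alpha$), the map $\theta\mapsto\mu_\theta$ is continuous and strictly increasing on $[0,\alpha]$.

All our lower bounds come from one family of environments. For an integer $K\ge1$, let $\tau_K$ be obtained by drawing $\ln m_0$ from $\nu$ and taking $\xi_0$ to be the law of
$$N'+KN'',\qquad N'\sim\text{Bernoulli}(m_0\wedge1),\quad N''\sim\text{Poisson}\big((m_0-1)^+/K\big),$$
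with $N',N''$ independent. If $X\ge0$ a.s., then $p_0(0)=0$ under $\tau_K$. So in that case the results below are unchanged if the supremum is restricted to the setting of [18].

Under $\tau_K$ we have $\mathbb P(Z_n\le1)\to1$ as $K\to\infty$. Thus $\nu$ alone guarantees no growth by a given time, which is why we consider only upper deviations.

### 2.1. Markov and Chernoff type bounds

When $X$ has an exponential moment, the following inequality holds for all $n$. It can be compared with the missing factor found by Talagrand [17] for sums of independent random variables.

**Theorem 2.1.** *Assume that $\lambda_\alpha<\infty$ for some $\alpha\in(0,1]$. There is a constant $C$, depending only on $\nu$ and $\alpha$, such that for all $n\ge1$, $y\in\mathbb R$ and $\theta\in[0,\alpha]$,*
$$Q_n(y)\le\frac{C}{1+\theta\sqrt n}\,\lambda_\theta^n\,e^{-\theta y}.$$
*In particular, if $\mathbb Em_0<\infty$, then for all $t>0$,*
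$$\mathbb P(Z_n\ge t)\le\frac C{\sqrt n}\,\frac{\mathbb EZ_n}{t}. \tag{2.1}$$

The process $Z_n=2^n$ shows that (2.1) needs $\sigma>0$. It also needs identically distributed environments, and not merely i.i.d. means. Indeed, use $\tau_1$ in generations $0,\dots,n-2$ and $\tau_K$ in generation $n-1$. Then
$$\mathbb P(Z_n\ge K)\ge\mathbb E\big[1-e^{-Z_{n-1}(m_{n-1}-1)^+/K}\big],$$
so $\liminf_{K\to\infty}K\,\mathbb P(Z_n\ge K)/\mathbb EZ_n\ge\mathbb E(m_0-1)^+/\lambda_1$ for every $n$. Hence (2.1) does not follow from the martingale property of $Z_n/\Pi_n$.

### 2.2. Comparison with the associated random walk

At levels that are not too high, the random walk itself gives the optimal bound. For comparisons of martingale tails with random walk tails up to a constant factor, see Bentkus [3].

**Theorem 2.2.** *Assume (A$_\alpha$) for some $\alpha\in[0,1)$.*

*(i) There is a sequence $\varepsilon_n\to0$, depending only on $\nu$ and $\alpha$, such that for all $y\in\mathbb R$,*
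$$0\le Q_n(y)-\mathbb P(S_n>y)\le\frac{\varepsilon_n}{\sqrt n}\inf_{0\le\theta\le\alpha}\lambda_\theta^ne^{-\theta y}.$$
*Moreover, $Q_n(y)/\mathbb P(S_n\ge y)\to1$ uniformly in $y\le n\mu_\alpha$.*

*(ii) Assume also that $\mathbb P(m_0\notin\mathbb N)>0$. There is $n_*$, depending only on $\nu$ and $\alpha$, such that for every $\tau$ with $\ln m_0\sim\nu$, all $n\ge n_*$ and all $y\in[n\mu,n\mu_\alpha]$,*
$$\mathbb P(\ln Z_n\ge y)\le\mathbb P(S_n\ge y). \tag{2.2}$$

For $\alpha=0$, part (i) requires no moment beyond the variance and gives a uniform error $o(n^{-1/2})$. Part (ii) concerns $n_0=0$. In its range, every upper deviation inequality for i.i.d. sums passes to $\ln Z_n$ with no change in the constants.

### 2.3. The optimal bound at all levels

Under (A$_1$), define
$$G_n(y)=\begin{cases}\mathbb P(S_n\ge y),& y\le n\mu_1,\\ e^{n\mu_1-y}\,\mathbb P(S_n\ge n\mu_1),& y\ge n\mu_1.\end{cases}$$
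The following theorem is our main result.

**Theorem 2.3.** *Assume (A$_1$). Then*
$$\lim_{n\to\infty}\ \sup_{y\in\mathbb R}\Big|\frac{Q_n(y)}{G_n(y)}-1\Big|=0, \tag{2.3}$$
*and, uniformly in $y\ge n\mu_1$,*
$$Q_n(y)=\frac{1+o(1)}{\sigma_1\sqrt{2\pi n}}\,(\mathbb Em_0)^n\,e^{-y}. \tag{2.4}$$
*The right side of (2.4) is attained with $n_0=0$ and $\tau=\tau_K$, where $K=\lceil e^{y-n\mu_1}\rceil$. Furthermore, for every $\varepsilon>0$ and all large $n$,*
$$Q_n(y+\varepsilon)\le G_n(y)\le Q_n(y-\varepsilon)\qquad\text{for all }y\ge n\mu. \tag{2.5}$$

By Lemma 4.1 below, the bound (1.2) is asymptotically $1/(1-\theta)$ times too large at $y=n\mu_\theta$, $0<\theta<1$. It is too large by a factor of order $\sqrt n$ for $y\ge n\mu_1$. Also, (2.4) and (4.4) show that (2.2) fails for some $\tau$ when $(y-n\mu_1)/\sqrt n\to\infty$. So the threshold $\mu_1$ is sharp.

Beyond the threshold, the extremal process has one huge early family and then grows in a favourable environment. Bansaye and Böinghoff [2] identified this strategy on the logarithmic scale, for offspring tails of index $\beta>1$. The exponential rate in (2.4) is formally their rate with $\beta=1$. What is new is the prefactor, together with its validity as an upper bound for all offspring laws at once.

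### 2.4. Long-tailed environments

For heavy-tailed $X$, such as the Pareto and semi-exponential Weibull laws admitted in [18], there is an elementary complement.

**Theorem 2.4.** *Assume that $\mathbb P(X>x)>0$ for all $x$, and that $\mathbb P(X>x-1)/\mathbb P(X>x)\to1$ as $x\to\infty$. Then $Q_n(y)/\mathbb P(S_n\ge y)\to1$ uniformly in $y\in\mathbb R$.*

Unlike the constants in [18], our $C$, $n_*$ and convergence rates are not explicit. We do not determine the exact asymptotics of $Q_n$ for light-tailed lattice $X$.

## 3. Application to confidence intervals

### 3.1. Confidence intervals for $\mu$

When $X$ is bounded, Theorem 2.2 allows Hoeffding's interval to be used unchanged.

**Proposition 3.1.** *Assume the conditions of Theorem 2.2(ii), and that $H_1\le X-\mu\le H_2$. Let $n\ge n_*$ and $\delta_n\in(0,1)$, and suppose that*
$$\Delta_n:=(H_2-H_1)\sqrt{\frac{\ln(1/\delta_n)}{2n}}\le\mu_\alpha-\mu .$$
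*Then $\mu\ge\frac1n\ln Z_n-\Delta_n$ with probability at least $1-\delta_n$.*

*Proof.* By (2.2) and Hoeffding's inequality,
$$\mathbb P\big(\ln Z_n\ge n(\mu+\Delta_n)\big)\le\exp\{-2n\Delta_n^2/(H_2-H_1)^2\}=\delta_n.\qquad\square$$

This margin $\Delta_n$ is less than half of the one in [18, Proposition 3.2].

### 3.2. Prediction intervals for $Z_{n+n_0}$

Let $y_n(\delta)=\inf\{y:Q_n(y)\le\delta\}$. Given $Z_{n_0}>0$, the interval $[0,Z_{n_0}e^y)$ covers $Z_{n+n_0}$ with probability at least $1-\delta$ for all $\tau$ and $n_0$ if $y>y_n(\delta)$. This fails for some $\tau$ and $n_0$ if $y<y_n(\delta)$. Theorem 2.3 gives the optimal endpoint up to a factor $1+o(1)$.

**Proposition 3.2.** *Assume (A$_1$), and put $\delta_n^*=\mathbb P(S_n\ge n\mu_1)$. Uniformly in $\delta\in(0,1/3]$,*
$$y_n(\delta)=o(1)+\begin{cases}\inf\{y:\mathbb P(S_n\ge y)\le\delta\},&\delta\ge\delta_n^*,\\ n\ln\mathbb Em_0-\ln\big(\delta\sigma_1\sqrt{2\pi n}\big),&\delta<\delta_n^*.\end{cases}$$

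*Proof.* Let $b=\inf\{y:G_n(y)\le\delta\}$. By the central limit theorem, $b\ge n\mu+1$ for large $n$. For $\varepsilon\in(0,1]$ and large $n$, (2.5) gives
$$Q_n(b+2\varepsilon)\le G_n(b+\varepsilon)\le\delta<G_n(b-\varepsilon)\le Q_n(b-2\varepsilon).$$
Hence $|y_n(\delta)-b|\le2\varepsilon$. If $\delta\ge\delta_n^*$, then $b$ is the stated quantile. Otherwise $b=n\mu_1+\ln(\delta_n^*/\delta)$, and we evaluate $\delta_n^*=G_n(n\mu_1)$ by (2.3) and (2.4). $\square$

## 4. Proofs of the theorems

Let $\mathbb P_z$ be the law of the process started from $z\ge1$ individuals. By the Markov property, any bound on $\mathbb P_z(Z_n\ge ze^y)$ that is free of $\tau$ and $z$ is a bound on $Q_n(y)$. We usually omit the index $z$. Denote
$$W_k=\frac{Z_k}{z\Pi_k}.$$
Given $\xi$, this is a martingale with mean one.

Fix $\alpha\in[0,1]$ with $\lambda_\alpha<\infty$, and let $\theta\in[0,\alpha]$. Constants $C,c>0$ and terms $o(\cdot)$ may depend on $\nu$, $\alpha$ and a parameter $\varepsilon\in(0,1]$. **They are uniform in $\tau,z,y$ and $\theta$.**

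We use two changes of measure. Under $\mathbb P^\theta$, the environments are i.i.d. with law $\lambda_\theta^{-1}m_0^\theta\,d\tau$, and the quenched law is unchanged. Under $\widehat{\mathbb P}^\theta$, the environment is as under $\mathbb P^\theta$, and
$$Z_{k+1}=\widehat N_k+T_k,\qquad T_k=\sum_{i=1}^{Z_k-1}N_{k,i}.$$
Here, given $\xi$, the variables $\widehat N_k$ have laws $\{ip_k(i)/m_k\}$ and are independent of each other and of the $N_{k,i}$. This is the size-biasing construction of Lyons, Pemantle and Peres [13]. Under $\widehat{\mathbb P}^\theta$ we have $Z_k\ge1$, the pairs $(\widehat N_k,m_k)$ are i.i.d., and $(\widehat N_k,m_k)$ is independent of $Z_k$.

Size-biasing a sum of i.i.d. variables amounts to size-biasing one summand. Hence, for nonnegative functions $H$ of $(\xi_0,\dots,\xi_{k-1},Z_0,\dots,Z_k)$,
$$\mathbb E[\Pi_k^\theta H]=\lambda_\theta^k\,\mathbb E^\theta H,\qquad \mathbb E^\theta[W_kH]=\widehat{\mathbb E}^\theta H. \tag{4.1}$$
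The second identity also holds conditionally on $\xi$. By Chebyshev's covariance inequality,
$$\mathbb E^\theta g(S_j)\le\mathbb Eg(S_j)\qquad\text{for bounded nonincreasing }g. \tag{4.2}$$

### 4.1. Auxiliary lemmas

The first lemma collects classical facts. Part (b) is Stone's local limit theorem [16], whose proof we recall in order to check uniformity in $\theta$. Let $\phi$ be the standard normal density, let $\|\cdot\|$ be the supremum norm, and put $\|g\|_*=\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|g|$.

**Lemma 4.1.** *(a) For all $x$ and $j\ge0$,*
$$\mathbb P^\theta(S_j\in[x,x+1])\le\frac C{\sqrt{j+1}},\qquad \sum_{i\ge0}\mathbb P^\theta(S_i\in[x,x+1])\le C.$$

*(b) Assume (A$_\alpha$). Fix a function $g$ with finitely many discontinuities and $\|g\|_*<\infty$. As $j\to\infty$, uniformly in $u$ and $\theta$,*
$$\sqrt j\,\mathbb E^\theta g(u+S_j)=\frac1{\sigma_\theta}\phi\Big(\frac{u+j\mu_\theta}{\sigma_\theta\sqrt j}\Big)\int g+o(1). \tag{4.3}$$
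*If $g$ has compact support, the same holds with $g(v)$ replaced by $e^{-\theta v}g(v)$.*

*Proof.* (a) Choose $d>0$ and two bounded intervals of positive $\nu$-measure at distance greater than $d$. Their tilted probabilities are bounded below, so $\sup_x\mathbb P^\theta(X\in[x,x+d])\le1-c$. The Kolmogorov–Rogozin inequality [14] then gives $\sup_x\mathbb P^\theta(S_j\in[x,x+d])\le C/\sqrt{cj}$, and the first bound follows.

By stopping at the first visit to $[x,x+1]$ and using (4.2), the series is at most $\sum_i\mathbb P(S_i\le1)$. This is finite by (1.1) and the Hsu–Robbins theorem [11].

(b) Let $\varphi_\theta(s)=\mathbb E^\theta e^{is(X-\mu_\theta)}$. Since $X^2e^{\theta X}\le X^2(1+e^{\alpha X})$, the function $\sigma_\theta$ is continuous and positive, $\varphi_\theta(s)$ is jointly continuous, and $\varphi_\theta(s)=1-\sigma_\theta^2s^2/2+o(s^2)$ uniformly in $\theta$. As $X$ is nonlattice, on each compact set of values $s$ we have a bound $|\varphi_\theta(s)|\le e^{-cs^2}$.

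Suppose that $g$ is a Schwartz function whose Fourier transform $\widetilde g$ has compact support. The left side of (4.3) equals
$$\frac1{2\pi}\int\widetilde g(s/\sqrt j)\,e^{is(u+j\mu_\theta)/\sqrt j}\,\varphi_\theta(s/\sqrt j)^j\,ds,$$
and dominated convergence gives (4.3).

By (a), the left side and the main term of (4.3) are bounded by $C\|g\|_*$. Thus (4.3) extends by approximation to $C_c^\infty$. Bounding above and below by such functions extends it to compactly supported $g$, and truncation gives the general case. For the last assertion, note that $\{e^{-\theta\,\cdot}g:\theta\in[0,\alpha]\}$ is compact for $\|\cdot\|_*$. $\square$

Denote
$$B_n=B_n(\theta,y)=n^{-1/2}\lambda_\theta^ne^{-\theta y}.$$
Under (A$_\alpha$), formulas (4.1) and (4.3) give, for every fixed bounded interval $I$,
$$\mathbb P(S_n-y\in I)=B_n\Big\{\frac1{\sigma_\theta}\phi\Big(\frac{n\mu_\theta-y}{\sigma_\theta\sqrt n}\Big)\int_Ie^{-\theta v}dv+o(1)\Big\}. \tag{4.4}$$
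When $\theta=\alpha=1$, this also holds for $I=[a,\infty)$.

The next lemma is the record estimate that replaces moment conditions on the offspring laws. For an integer $\ell\ge1$, put
$$h(x)=\sup_{k\ge2\ell}\widehat{\mathbb E}^\theta\min(1,x/Z_k).$$

**Lemma 4.2.** *For $b\ge1$, $x>0$ and $k\ge2\ell$,*
$$\widehat{\mathbb E}^\theta\min(1,xb/Z_k)\le\widehat{\mathbb P}^\theta(\widehat N_0<b)^\ell+\sup_{i\ge\ell}\mathbb E^\theta\min(1,x/\Pi_i). \tag{4.5}$$
*Consequently,*
$$\widehat{\mathbb E}^\theta h(\widehat N_0/m_0)\le C/\ell. \tag{4.6}$$

*Proof.* By (4.1), $\widehat{\mathbb E}^\theta[1/W_i\mid\xi]\le1$. Jensen's inequality therefore gives, for any initial population,
$$\widehat{\mathbb E}^\theta\min(1,xZ_0/Z_i)\le\mathbb E^\theta\min(1,x/\Pi_i).$$
Let $\kappa=\min\{i\ge1:\widehat N_{i-1}\ge b\}$. The event $\{\kappa>\ell\}$ has probability $\widehat{\mathbb P}^\theta(\widehat N_0<b)^\ell$. On its complement, $Z_\kappa\ge b$ and $k-\kappa\ge\ell$. The Markov property at $\kappa$ now yields (4.5).

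Take $x=1/m$ in (4.5). By (4.2) and Chebyshev's inequality for the event $\{S_i\le i\mu/2\}$,
$$h(b/m)\le\widehat{\mathbb P}^\theta(\widehat N_0<b)^\ell+\frac{4\sigma^2}{\mu^2\ell}+\min(1,e^{-\ell\mu/2}/m).$$
Integrate $(b,m)$ against the law of $(\widehat N_0,m_0)$. By exchangeability, the first term gives
$$\widehat{\mathbb P}^\theta\Big(\widehat N_\ell>\max_{i<\ell}\widehat N_i\Big)\le\frac1{\ell+1}.$$
By (4.2), the last term gives at most $e^{-\ell\mu/4}+\mathbb P(X\le-\ell\mu/4)\le C/\ell$. $\square$

Let $\psi(x)=\min(x^2,|x|)$. Put $R_k=Z_{k+1}/(m_kZ_k)$, with $R_k=1$ when $Z_k=0$.

**Lemma 4.3.** *For $k\ge2\ell$, we have $\mathbb E^\theta[W_k\psi(R_k-1)]\le C/\ell$.*

*Proof.* Condition on $\xi$ and on the value $Z_k\ge1$, and write $\mathbb E'$ for the conditional expectation. Let $U_i=N_{k,i}/(m_kZ_k)$. Then $R_k-1=V_1+V_2$, where $V_1$ and $V_2$ are the centred sums over $i\le Z_k$ of $U_i\mathbf 1_{\{U_i\le1\}}$ and $U_i\mathbf 1_{\{U_i>1\}}$. Since $\psi(a+b)\le4a^2+2|b|$,
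$$\mathbb E'\psi(R_k-1)\le4Z_k\,\mathbb E'[U_1\min(1,U_1)]=4\sum_b\frac{bp_k(b)}{m_k}\min\Big(1,\frac b{m_kZ_k}\Big).$$
Multiply by $W_k$ and use (4.1). The expectation in the lemma is then at most
$$4\,\widehat{\mathbb E}^\theta\min\big(1,\widehat N_k/(m_kZ_k)\big)\le4\,\widehat{\mathbb E}^\theta h(\widehat N_0/m_0),$$
and (4.6) applies. $\square$

**Lemma 4.4.** *For all $n$ and $y$, we have $Q_n(y)\ge\mathbb P(S_n>y)$.*

*Proof.* Under $\tau_1$, we have $\mu>0$ and $\mathbb E|\ln(1-p_0(0))|\le\mathbb E|X|<\infty$. By [15], the process survives with positive probability and tends to infinity on survival. So, conditionally on $Z_{n_0}>0$, we have $Z_{n_0}\to\infty$ in probability as $n_0\to\infty$. Finally, the law of large numbers, applied given $\xi$, shows that $\liminf_{z\to\infty}\mathbb P_z(Z_n\ge ze^y)\ge\mathbb P(S_n>y)$. $\square$

### 4.2. A comparison inequality

We replace branching by multiplication by the mean, one generation at a time, as in Lindeberg's method. Such telescoping is used in [5, 6], where offspring moments make the errors exponentially small. Here each error is only $O(1/\ell)$, so we must also use smoothing by the remaining steps of the walk.

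Fix $\varepsilon\in(0,1]$ and a smooth nondecreasing function $f$, equal to $0$ on $(-\infty,-\varepsilon]$ and to $1$ on $[0,\infty)$. Define
$$F_j(u)=\mathbb Ef(u+S_j),\qquad g_\theta(v)=e^{-\theta v}f'(v),\qquad q_j(u)=\mathbb E^\theta g_\theta(u+S_j).$$
Then $1\le\int g_\theta\le e^\varepsilon$ and $q_j\ge0$, and by (4.1),
$$F_j'(u)=\lambda_\theta^je^{\theta u}q_j(u). \tag{4.7}$$
Lemma 4.1(a) gives
$$\|q_j\|+\|q_j'\|\le\frac C{\sqrt{j+1}},\qquad \sup_u\sum_{j\ge0}q_j(u)\le C. \tag{4.8}$$

For $r>0$, put $\Gamma_j(u,r)=F_j(u+\ln r)-F_j(u)-F_j'(u)(r-1)$. By (4.7),
$$\Gamma_j(u,r)=\lambda_\theta^je^{\theta u}\int_1^r\big(s^{\theta-1}q_j(u+\ln s)-q_j(u)\big)\,ds. \tag{4.9}$$
We have $s^{\theta-1}\le1$ for $s\ge1$, and $s^{\theta-1}\ge1$ for $s\le1$. Hence, for all $r>0$,
$$\Gamma_j(u,r)\le\lambda_\theta^je^{\theta u}D_j(u,r),\qquad D_j(u,r):=\Big(\int_1^r\big(q_j(u+\ln s)-q_j(u)\big)ds\Big)^+. \tag{4.10}$$
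Let $\bar q_j(w)=\int_{-\infty}^we^{v-w}q_j(v)\,dv$. Directly from the definition,
$$D_j(u,r)\le\|q_j'\|(r\ln r-r+1)\quad(r>0),\qquad D_j(u,r)\le r\,\bar q_j(u+\ln r)\quad(r\ge1). \tag{4.11}$$
Finally, set
$$L_k=S_k+\ln(W_k+\varepsilon)-y.$$

**Proposition 4.1.** *For $\ell\ge1$ and $n\ge2\ell$,*
$$\mathbb P(Z_n\ge ze^y)\le\mathbb EF_{n-2\ell}(L_{2\ell})+\frac C\ell\,\lambda_\theta^ne^{-\theta y}\Big(1+\sum_{j<n}\|q_j'\|\Big).$$

*Proof.* The left side is at most $\mathbb EF_0(L_n)$. Fix $k$ with $2\ell\le k<n$, and put
$$j=n-k-1,\qquad u=L_k+X_{k+1},\qquad r=\frac{W_{k+1}+\varepsilon}{W_k+\varepsilon},\qquad D=D_j(u,r).$$
Then $L_{k+1}=u+\ln r$, $\mathbb EF_j(u)=\mathbb EF_{j+1}(L_k)$ and $\mathbb E[r\mid\xi,Z_k]=1$. Since $(W_k+\varepsilon)^{\theta-1}\le1/\varepsilon$, formulas (4.10) and (4.1) give
$$\mathbb EF_j(L_{k+1})-\mathbb EF_{j+1}(L_k)=\mathbb E\Gamma_j(u,r)\le\varepsilon^{-1}\lambda_\theta^ne^{-\theta y}\,\mathbb E^\theta[(W_k+\varepsilon)D]. \tag{4.12}$$

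On $\{r>4\}$ we have $R_k\ge r$ and $W_{k+1}>\varepsilon$, so that $W_k+\varepsilon\le2W_{k+1}/r$. By (4.1),
$$\mathbb E^\theta[(W_k+\varepsilon)D]\le I_1+2I_2+2I_3,$$
where
$$I_1=\mathbb E^\theta[(W_k+\varepsilon)D;\ r\le4],$$
$$I_2=\widehat{\mathbb E}^\theta[D/r;\ r>4,\ T_k\ge\widehat N_k],\qquad I_3=\widehat{\mathbb E}^\theta[D/r;\ r>4,\ T_k<\widehat N_k].$$

*Estimate of $I_1$.* For $r\le4$, we have $r\ln r-r+1\le(r-1)^2\le3\psi(r-1)$. Also
$$r-1=\frac{W_k}{W_k+\varepsilon}(R_k-1),$$
and $\psi(ax)\le a\psi(x)$ for $a\in[0,1]$. By (4.11) and Lemma 4.3,
$$I_1\le3\|q_j'\|\,\mathbb E^\theta[W_k\psi(R_k-1)]\le C\|q_j'\|/\ell.$$

*Estimate of $I_2$.* Let $t=T_k/(m_kZ_k)$. On the event in $I_2$ we have $4<r\le R_k\le2t$, so $t>2$ and
$$D/r\le\|q_j'\|\ln(2t)\le2\|q_j'\|(t-1).$$
Given $\xi$ and $Z_k$, the variable $T_k$ is a sum of $Z_k-1$ ordinary families. Thus $t$ under $\widehat{\mathbb P}^\theta$ is conditionally stochastically smaller than $R_k$ under $\mathbb P^\theta$. By (4.1) and Lemma 4.3,
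$$I_2\le2\|q_j'\|\,\mathbb E^\theta[W_k(R_k-1);\ R_k>2]\le C\|q_j'\|/\ell.$$

*Estimate of $I_3$.* On the event in $I_3$ we have $2\widehat N_k>Z_{k+1}>4m_kZ_k$, so $Z_k\le\widehat N_k/m_k$. Since $W_{k+1}>\varepsilon$, we also have
$$\widehat N_k/z\le e^{L_{k+1}+y}\le4\widehat N_k/z.$$
Put $w(b)=\ln(4b/z)-y$. The function $e^v\bar q_j(v)$ is nondecreasing, so (4.11) gives
$$D/r\le\bar q_j(L_{k+1})\le4\bar q_j(w(\widehat N_k)).$$
Now $(\widehat N_k,m_k)$ is independent of $Z_k$, and $\widehat{\mathbb P}^\theta(Z_k\le x)\le h(x)$. Therefore
$$I_3\le4\,\widehat{\mathbb E}^\theta\big[\bar q_j(w(\widehat N_0))\,h(\widehat N_0/m_0)\big].$$
The right side depends on $k$ only through $j$, and $\sup_v\sum_j\bar q_j(v)\le C$ by (4.8). So by (4.6), the *sum* of the terms $I_3$ over all $k$ is at most $C/\ell$.

Summing (4.12) over $k$ completes the proof. $\square$

We record three consequences for later use. In them, $k=2\ell$ and $j=n-k$.

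First, for $\theta>0$, integrating (4.7) gives $F_j(u)\le\theta^{-1}\lambda_\theta^je^{\theta u}\|q_j\|$. Since $\mathbb E_\xi(W_k+\varepsilon)^\theta\le1+\varepsilon$,
$$\mathbb EF_j(L_k)\le\theta^{-1}(1+\varepsilon)\|q_j\|\,\lambda_\theta^ne^{-\theta y}. \tag{4.13}$$

Second, assume (A$_\alpha$). As $\int g_\theta'=0$, Lemma 4.1(b) gives $\|q_i'\|=o(i^{-1/2})$. Hence
$$\gamma_n:=n^{-1/2}\Big(1+\sum_{i<n}\sup_\theta\|q_i'\|\Big)\to0.$$
Choose $\ell=\lceil n\sqrt{\gamma_n}\rceil$. Then $j/n\to1$, and Proposition 4.1 becomes
$$\mathbb P(Z_n\ge ze^y)\le\mathbb EF_j(L_k)+o(B_n). \tag{4.14}$$

Third, with the same $\ell$, write $L_k=u+\ln r$, where now
$$u=S_k+\ln(1+\varepsilon)-y,\qquad r=\frac{W_k+\varepsilon}{1+\varepsilon}\ge\frac\varepsilon2 .$$
Here $u$ depends only on $\xi$, $\mathbb E_\xi r=1$ and $\mathbb EF_j(u)\le\mathbb P(S_n\ge y-2\varepsilon)$. So (4.14) gives
$$\mathbb P(Z_n\ge ze^y)\le\mathbb P(S_n\ge y-2\varepsilon)+\mathbb E\Gamma_j(u,r)+o(B_n). \tag{4.15}$$

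### 4.3. Proof of Theorem 2.1

Markov's inequality and $\mathbb E_\xi W_n^\theta\le1$ give $Q_n(y)\le\lambda_\theta^ne^{-\theta y}$. This suffices when $\theta\sqrt n\le2$.

Otherwise $n>4$, and we take $\varepsilon=1$ and $\ell=\lfloor n/4\rfloor$. Proposition 4.1, (4.13) and (4.8) give $Q_n(y)\le CB_n/\theta$, which is the required bound. $\square$

### 4.4. Proof of Theorem 2.2

We use the notation of (4.15). Let $\Psi(r)=\int_1^r(1-s^{\alpha-1})\,ds$. Since $\alpha<1$, this function is convex, and it is positive except at $r=1$. The integral in (4.9) equals
$$\int_1^rs^{\theta-1}\big(q_j(u+\ln s)-q_j(u)\big)ds-q_j(u)\int_1^r(1-s^{\theta-1})\,ds.$$
The function $s^{\theta-1}|\ln s|$ is bounded on $[\varepsilon/2,\infty)$, uniformly in $\theta\le\alpha$. So this expression is at most
$$C\|q_j'\|\,|r-1|-q_j(u)\Psi(r).$$

By (4.4), $\mathbb P(y-2\varepsilon\le S_n\le y)\le(C_1\varepsilon+o(1))B_n$, with $C_1$ independent of $\varepsilon$. We also have $\mathbb E^\theta|r-1|\le2$ and $\|q_j'\|=o(n^{-1/2})$. Thus (4.15) and (4.1) give
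$$\mathbb P(Z_n\ge ze^y)\le\mathbb P(S_n>y)+B_n\Big\{C_1\varepsilon-\sqrt n\,\mathbb E^\theta[q_j(u)\Psi(r)]+o(1)\Big\}. \tag{4.16}$$

(i) Drop the nonpositive term in (4.16), and let $n\to\infty$ and then $\varepsilon\to0$. Together with Lemma 4.4, this proves the two inequalities.

For the ratio, (4.4) gives $\mathbb P(S_n=y)=o(B_n)$. If $y=n\mu_\theta$, it also gives $\mathbb P(S_n>y)\ge cB_n$ for large $n$. If $y\le n\mu$, take $\theta=0$ and note that $\mathbb P(S_n>y)\ge1/3$ for large $n$.

(ii) Let $z=1$, and choose $\theta$ with $y=n\mu_\theta$. Put $d=\operatorname{dist}(m_0,\mathbb N)/(2m_0)\le1/2$. Since $Z_1$ is an integer, $(W_1+\varepsilon)/(1+\varepsilon)$ differs from $1$ by at least $d$. By Jensen's inequality for the martingale $W$,
$$\mathbb E_\xi\Psi(r)\ge\mathbb E_\xi\Psi\Big(\frac{W_1+\varepsilon}{1+\varepsilon}\Big)\ge\min\{\Psi(1-d),\Psi(1+d)\}=:\chi(m_0).$$
Integrating out $X_2,\dots,X_k$, we obtain
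$$\mathbb E^\theta[q_j(u)\Psi(r)]\ge\mathbb E^\theta\big[\chi(m_0)\,q_{n-1}\big(X_1+\ln(1+\varepsilon)-n\mu_\theta\big)\big].$$

Choose a compact set $M\subset(0,\infty)\setminus\mathbb N$ with $\mathbb P(m_0\in M)>0$. Then $\inf_M\chi>0$ and $\inf_\theta\mathbb P^\theta(m_0\in M)>0$. On $\{m_0\in M\}$, by (4.3) and $\int g_\theta\ge1$, the factor $q_{n-1}(\cdots)$ is at least $(1+o(1))/(\sigma_\theta\sqrt{2\pi n})$. Hence
$$\sqrt n\,\mathbb E^\theta[q_j(u)\Psi(r)]\ge c_1+o(1),$$
with $c_1>0$ independent of $\varepsilon$. Fixing $\varepsilon<\min(1,c_1/C_1)$ in (4.16) proves (2.2). $\square$

### 4.5. Proof of Theorem 2.3

Here $\alpha=1$.

*Step 1: levels $y\in[n\mu,n\mu_1]$.* Choose $\theta\in[0,1]$ with $y=n\mu_\theta$, and use the notation of (4.15). By (4.11) for $r\le1$, and by the definition of $D_j$ for $r>1$,
$$D_j(u,r)\le\|q_j'\|+r\big(\|q_j\|-q_j(u)\big).$$
Since $\mathbb E_\xi r=1$,
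$$\mathbb E^\theta D_j(u,r)\le\|q_j'\|+\|q_j\|-q_n\big(\ln(1+\varepsilon)-n\mu_\theta\big).$$
By (4.3) and $j/n\to1$, both $\|q_j\|$ and $q_n(\ln(1+\varepsilon)-n\mu_\theta)$ equal $(\int g_\theta+o(1))/(\sigma_\theta\sqrt{2\pi n})$. So the right side is $o(n^{-1/2})$. By (4.10) and (4.15),
$$Q_n(y)\le\mathbb P(S_n\ge y-2\varepsilon)+o(B_n).$$
By (4.4), $\mathbb P(y-3\varepsilon\le S_n<y-2\varepsilon)\ge cB_n$ for large $n$. With Lemma 4.4, we get for large $n$
$$\mathbb P(S_n>y)\le Q_n(y)\le\mathbb P(S_n\ge y-3\varepsilon),\qquad n\mu\le y\le n\mu_1. \tag{4.17}$$
Again by (4.4), the ratio of the outer terms is at most $1+C_2\varepsilon+o(1)$, with $C_2$ independent of $\varepsilon$. This proves (2.3) on $[n\mu,n\mu_1]$. The range $y\le n\mu$ is covered by Theorem 2.2(i) with $\alpha=0$.

*Step 2: the upper bound in (2.4).* Take $\theta=1$. By (4.3), $\|q_j\|\le(e^\varepsilon+o(1))/(\sigma_1\sqrt{2\pi n})$. Thus (4.13) and (4.14) give, uniformly in $y\in\mathbb R$,
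$$Q_n(y)\le\frac{e^{2\varepsilon}+o(1)}{\sigma_1\sqrt{2\pi n}}\,\lambda_1^ne^{-y}.$$

*Step 3: the lower bound in (2.4).* Let $y\ge n\mu_1$, $K=\lceil e^{y-n\mu_1}\rceil$ and $\tau=\tau_K$. The quenched offspring variance in generation $i$ is at most $Km_i$. So, from $z$ individuals,
$$\mathbb E_\xi(W_{i+1}-W_i)^2\le\frac K{z\Pi_{i+1}}.$$
Since $\mathbb E^1\Pi_i^{-1}=\lambda_1^{-i}$ and $\lambda_1>1$, it follows that
$$\mathbb E_z^1(W_i-1)^2\le\frac K{z(\lambda_1-1)}\qquad\text{for all }i. \tag{4.18}$$

In this step, take $\ell=\lfloor n^{1/3}\rfloor$, $k=2\ell$, $j=n-k$ and $J=[Kn,\,Kne^{2\mu_1k}]$. We claim that, starting from one individual,
$$\widehat{\mathbb P}^1(Z_k\in J)\to1\qquad\text{uniformly in }K. \tag{4.19}$$
For the upper endpoint, (4.18) gives $\widehat{\mathbb P}^1(W_k>Kn)\le\mathbb E^1W_k^2/(Kn)\le C/n$, and $\mathbb P^1(S_k>2\mu_1k)\to0$. For the lower endpoint, note that
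$$\widehat{\mathbb P}^1(\widehat N_0\ge K)=\frac{\mathbb E[N_{0,1};N_{0,1}\ge K]}{\lambda_1}\ge\frac{\mathbb E(m_0-1)^+}{\lambda_1}=:c_2>0.$$
So (4.5), with $b=K$ and $x=n$, gives $\widehat{\mathbb P}^1(Z_k<Kn)\le(1-c_2)^\ell+n\lambda_1^{-\ell}\to0$. This proves (4.19).

For an integer $z\in J$, put $y'=y-\ln z$. Then $y'-j\mu_1=O(n^{1/3})$ uniformly. By (4.1), (4.4) and (4.18),
$$\begin{aligned}\mathbb P_z(Z_j\ge e^y)&\ge\mathbb P(S_j\ge y'+\varepsilon)-\lambda_1^je^{-y'}\,\mathbb P_z^1(W_j<e^{-\varepsilon})\\&\ge\lambda_1^j\,z\,e^{-y}\Big(\frac{e^{-\varepsilon}+o(1)}{\sigma_1\sqrt{2\pi n}}-\frac Cn\Big).\end{aligned}$$
Starting from one individual, $\mathbb E[Z_k;Z_k\in J]=\lambda_1^k\,\widehat{\mathbb P}^1(Z_k\in J)$. The Markov property at time $k$ and (4.19) therefore yield
$$\mathbb P(Z_n\ge e^y)\ge\frac{e^{-\varepsilon}+o(1)}{\sigma_1\sqrt{2\pi n}}\,\lambda_1^ne^{-y}.$$

As $\varepsilon$ is arbitrary, Steps 2 and 3 prove (2.4) and the assertion about $\tau_K$. By (4.4), $\mathbb P(S_n\ge n\mu_1)\sim\lambda_1^ne^{-n\mu_1}/(\sigma_1\sqrt{2\pi n})$. This completes the proof of (2.3).

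*Step 4: proof of (2.5).* Let $n$ be large, and suppose that $[v,v+3\varepsilon]$ lies on one side of $n\mu_1$. Then
$$G_n(v+3\varepsilon)\le Q_n(v),\qquad\text{and}\qquad Q_n(v+3\varepsilon)\le G_n(v)\ \text{ if }v\ge n\mu.$$
To the left of $n\mu_1$, this follows from Lemma 4.4 and (4.17). To the right, it follows from (2.3) and $G_n(v+3\varepsilon)=e^{-3\varepsilon}G_n(v)$.

Every interval of length $6\varepsilon$ contains such an interval, and $Q_n$ and $G_n$ are nonincreasing. This gives (2.5) with $6\varepsilon$ in place of $\varepsilon$. $\square$

### 4.6. Proof of Theorem 2.4

Let $\varepsilon\in(0,1/2)$. Choose $A$ such that $\mathbb P(X>x-1)\le(1+\varepsilon)\mathbb P(X>x)$ for $x\ge A$. Then, for every real $x$,
$$\mathbb P(X>x-1,\ X>A)\le(1+\varepsilon)\,\mathbb P(X>x,\ X>A).$$
Decompose according to the first $i$ with $X_i>A$, and condition on the other summands. This gives
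$$\mathbb P\Big(S_n>y-1,\ \max_{i\le n}X_i>A\Big)\le(1+\varepsilon)\,\mathbb P(S_n>y).$$
The two events on the left are increasing, hence positively correlated by Harris's inequality [10]. The second has probability tending to one. So for large $n$,
$$\mathbb P(S_n>y-1)\le(1+2\varepsilon)\,\mathbb P(S_n>y)\qquad\text{for all }y.$$

Let $\mathcal E$ be an independent standard exponential variable. By Lemma 4.4, (1.2) and iteration of the last bound,
$$\mathbb P(S_n>y)\le Q_n(y)\le\mathbb P(S_n+\mathcal E>y)\le\mathbb E\big[(1+2\varepsilon)^{\lceil\mathcal E\rceil}\big]\,\mathbb P(S_n>y).$$
The probability $\mathbb P(S_n\ge y)$ lies between the same outer terms. Letting $\varepsilon\to0$ completes the proof. $\square$
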